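# Proportional-Integral Distributed Optimization Without an Optimal Solution

Claude

*Autonomous unpublished manuscript*

Abstract— **Wang and Elia showed that a proportional-integral network with constant gains drives all nodes to a minimizer of a sum of private convex functions, provided that the set of minimizers is nonempty and compact. We remove this hypothesis. The graph is fixed, connected and undirected. The local functions are closed and convex, and the relative interiors of their domains intersect, which is automatic for real-valued functions. We prove that the nodes reach agreement and that the sum of the local costs at the current local states converges to the infimum, whether this is attained, unattained or $-\infty$. If the infimum is finite, the integrator states stay bounded, the disagreement is $O(t^{-1/2})$, and the cost obeys the classical bound for the centralized subgradient flow up to an additive $O(t^{-1/2})$ term. No averaging or diminishing step is used. Under explicit step size bounds, and with a proximal step for nonsmooth terms, the same conclusions hold for the discrete time model and for PG-EXTRA. They also hold for consensus ADMM.**

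Keywords: Distributed optimization, integral control, Laplacian, unattained infimum, last iterate, subgradients.

## I. Introduction

Estimation, resource allocation and learning over networks often lead to the minimization of a sum of convex functions, each known to a single node. The nodes must solve this problem by communicating with their neighbors. Whether a minimizer exists is a property of the sum, and in general no node can check it from its own data. In logistic regression, for example, existence fails when the pooled data are linearly separable. It is therefore natural to ask what a distributed algorithm does when no minimizer is promised.

The distributed subgradient method of [1] needs a diminishing step size to be exact. Wang and Elia [2] used integral feedback instead. Their main theorem [2, Theorem 3.2] states that the resulting model converges to a common minimizer if the optimal set is nonempty and compact. Gharesifard and Cortés [3] gave a nonsmooth analysis and, for smooth costs, an extension to balanced digraphs. For the discrete time model with smooth costs, Lei, Chen and Fang [4] allowed local constraints and proved convergence with a constant step. Bin, Notarnicola and Parisini [5] proved linear convergence and input-to-state stability when the sum is strongly convex. Rates for the last iterate are known for ADMM [6] and, recently, for PG-EXTRA [7], [8]. All of these analyses of constant step methods measure the distance to an equilibrium, and there is no equilibrium when the optimal set is empty.

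In this paper we show that the model of [2] needs no assumption on the optimal set or the optimal value. The nodes agree asymptotically, and their total cost tends to the infimum. The corresponding statement for time averages of the cost is much easier. The difficulty lies with the current state, because the cost oscillates and the usual Lyapunov function no longer bounds the integrator. We prove two estimates that take the place of this function. The first bounds the integrator state in terms of the lowest cost seen so far. The second bounds any later rise of the cost by the size of the integrator state times the disagreement.

The closest earlier work we know is that of Ryu, Liu and Yin [9] on Douglas–Rachford splitting and ADMM. When strong duality holds but no primal solution exists, they show that the running mean and the lower limit of the objective values equal the optimal value. Their setting is more general than ours. For consensus ADMM under our constraint qualification, we replace the lower limit by a limit and, for a finite optimal value, add a rate.

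Other results without minimizers concern the centralized proximal point method [10], the method of multipliers with nearly exact inner minimization [11], decentralized gradient descent on separable data [12], and stationarity for smooth costs that are bounded below [13]. To our knowledge, convergence of the current cost for general convex functions without a minimizer is new for each model considered here. Our proofs borrow the comparison of suffix averages from Shamir and Zhang [14], a change of variables from [4], and the minimal displacement argument of [15], [16].

Section II states the problem. Sections III and IV give the results in continuous and discrete time. Section V examines the rates on two examples, and Section VI concludes. The proofs of the theorems are in the Appendix.

## II. Problem Formulation

Let $\mathcal G=(V,E)$ be an undirected graph with nodes $V=\{1,\dots,m\}$ and neighbor sets $N_i$. Node $i$ holds a closed proper convex function $f_i:\mathbb R^n\to(-\infty,\infty]$, where infinite values encode local constraints. The network problem is

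$$\text{minimize}\quad f(\eta)=\sum_{i=1}^m f_i(\eta),\qquad \eta\in\mathbb R^n. \tag{1}$$

We write $f^*=\inf f\in[-\infty,\infty)$, and $X^*$ for the possibly empty set of minimizers.

**Assumption 2.1:** The relative interiors of the sets $\operatorname{dom}f_i$ have a common point.

**Assumption 2.2:** $\mathcal G$ is connected, and its edge weights satisfy $a_{ij}=a_{ji}>0$.

Assumption 2.1 always holds for the real-valued functions of [2].

Let $L$ be the weighted Laplacian and $\mathbf L=L\otimes I_n$. The kernel of $\mathbf L$ is the agreement subspace $\mathcal C=\{\mathbf 1\otimes\eta:\eta\in\mathbb R^n\}$. For $x=(x_1,\dots,x_m)$, put

$$F(x)=\sum_i f_i(x_i),\qquad \bar x=\frac1m\sum_i x_i.$$

We use three standard facts [17, Theorems 23.4, 23.5, 23.8 and 31.1].

- We have $\partial f=\sum_i\partial f_i$.
- If $f^*$ is finite, there is a *multiplier*, that is, a vector $z^*$ with $F(x)+\langle z^*,\mathbf Lx\rangle\ge f^*$ for all $x$.
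- The convex set $\Xi=\{\zeta: f-\langle\zeta,\cdot\rangle\text{ is bounded below}\}$ has the same closure as the range of $\partial f$.

Let $p$ be the point of least norm in this closure. If $f^*$ is finite, then $p=0$, and we define

$$\mathcal E(t)=\min_\eta\Big\{f(\eta)+\frac m{2t}\|\eta-\bar x(0)\|^2\Big\}-f^*. \tag{2}$$

This is the classical error bound for the centralized flow $\dot\eta\in-\frac1m\partial f(\eta)$. It tends to zero as $t\to\infty$, and it is $O(1/t)$ if $X^*\ne\emptyset$.

## III. The Continuous Time Model

In the model of [2], node $i$ has a state $x_i$ and an auxiliary state $z_i$, which obey

$$\dot x_i\in\sum_{j\in N_i}a_{ij}(x_j-x_i+z_j-z_i)-\partial f_i(x_i),\qquad \dot z_i=\sum_{j\in N_i}a_{ij}(x_i-x_j).$$

Stacking these equations gives

$$\dot x\in-\mathbf Lx-\mathbf Lz-\partial F(x),\qquad \dot z=\mathbf Lx. \tag{3}$$

This is the flow of a maximal monotone operator. Hence every initial state with $\partial F(x(0))\neq\emptyset$ gives a unique Lipschitz solution. Its right derivative exists and satisfies (3) at every time [18, Theorem 3.1], and dots denote this derivative. For real-valued costs, every initial state is allowed.

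An equilibrium satisfies $x\in\mathcal C$ and $-\mathbf Lz\in\partial F(x)$. Its first component is $\mathbf 1\otimes\hat x$ with $\hat x\in X^*$, and one exists if and only if $X^*\ne\emptyset$. Our main result does not need one.

**Theorem 3.1:** Let Assumptions 2.1 and 2.2 hold, and let $\partial F(x(0))\ne\emptyset$. The solution of (3) has the following properties.

(a) For all $i,j\in V$, as $t\to\infty$,

$$x_i(t)-x_j(t)\to0,\qquad F(x(t))\to f^*,\qquad \dot x_i(t)\to-p/m.$$

(b) If $X^*\ne\emptyset$, then $x(t)\to\mathbf 1\otimes\hat x$ for some $\hat x\in X^*$. Otherwise $\|x_i(t)\|\to\infty$ for every $i$.

(c) If $f^*$ is finite, then $z(t)$ is bounded and all its limit points are multipliers. Moreover, there is a constant $C$, depending on the costs, the graph and the initial state, such that for $t\ge1$,

$$\|\mathbf Lx(t)\|+\|\dot x(t)\|\le\frac C{\sqrt t},\qquad -\frac C{\sqrt t}\le F(x(t))-f^*\le\mathcal E(t)+\frac C{\sqrt t}. \tag{4}$$

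**Remark 3.2:** The first case of (b) contains [2, Theorem 3.2]. The new content is the case $X^*=\emptyset$. There the states leave every bounded set. Yet, for finite $f^*$, the disagreement keeps the exponent $1/2$ familiar from problems that have a solution [6].

**Remark 3.3:** If the $f_i$ are Lipschitz on $\mathbb R^n$, then $|f(x_j)-F(x)|\le C\|\mathbf Lx\|$. The statements about $F(x(t))$ then also hold for the global cost $f(x_j(t))$ at every node $j$. We do not claim this in general, since $f(x_j)$ can be infinite when there are local constraints.

## IV. The Discrete Time Model

Write $f_i=f_i^{\rm sm}+f_i^{\rm ns}$. Here $f_i^{\rm sm}$ is convex with an $\ell$-Lipschitz gradient, and $f_i^{\rm ns}$ is closed, proper and convex. Either part may be zero. Define $F^{\rm sm}$ and $F^{\rm ns}$ in the same way as $F$, and for $\alpha,\beta>0$ consider

$$\begin{aligned}x(k+1)&=\operatorname{prox}_{\alpha\beta F^{\rm ns}}\big(x(k)-\beta\mathbf Lx(k)-\beta\mathbf Lz(k)-\alpha\beta\nabla F^{\rm sm}(x(k))\big),\\ z(k+1)&=z(k)+\beta\mathbf Lx(k).\end{aligned} \tag{5}$$

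The proximal map acts node by node. For $F^{\rm ns}=0$, this is the iteration of [2].

We analyze (5) through a more general recursion. For $k\ge1$, let

$$\begin{aligned}&W\big(x(k)-x(k-1)\big)+Dx(k)+Ky(k)+\gamma g(k)=0,\\ &y(k)=y(k-1)+Kx(k),\\ &g(k)\in\nabla F^{\rm sm}(x(k-1))+\partial F^{\rm ns}(x(k)).\end{aligned} \tag{6}$$

**Assumption 4.1:** We have $\gamma>0$. The matrices $W,D,K$ are symmetric, with $W\succeq\gamma\ell I$, $D\succeq0$ and $\ker K=\mathcal C$. For $u\in\mathcal C$, $Wu=u$ and $Du=0$.

**Lemma 4.2:** Let Assumption 2.2 hold, and let $\beta\lambda_{\max}(L)\le1/2$ and $\alpha\beta\ell\le3/4$. Then (5) has the form (6), and Assumption 4.1 holds, with

$$y(k)=z(k+1),\quad \gamma=\alpha\beta,\quad K=\beta\mathbf L,\quad W=I-K+K^2,\quad D=K-2K^2.$$

*Proof:* Substitute $z(k)=y(k+1)-Kx(k+1)-Kx(k)$ into the optimality condition of the proximal step. This gives (6). Since $0\preceq K\preceq\frac12I$, we have $D\succeq0$ and $W\succeq\frac34I$. ∎

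This change of variables is taken from [4]. The condition on $\beta$ holds if $4\beta\sum_{j\in N_i}a_{ij}\le1$ at every node.

**Theorem 4.3:** Let Assumptions 2.1, 2.2 and 4.1 hold. Every sequence satisfying (6) has the following properties.

(a) For all $i,j\in V$,

$$x_i(k)-x_j(k)\to0,\qquad F(x(k))\to f^*,\qquad x_i(k+1)-x_i(k)\to-\gamma p/m.$$

(b) If $X^*\ne\emptyset$, then $x(k)\to\mathbf 1\otimes\hat x$ for some $\hat x\in X^*$. Otherwise $\|x_i(k)\|\to\infty$ for every $i$.

(c) If $f^*$ is finite, then $y(k)$ is bounded, and each limit point $y^\infty$ satisfies $\gamma F(u)+\langle y^\infty,Ku\rangle\ge\gamma f^*$ for all $u$. For some constant $C$ and all $k\ge1$,

$$\|Kx(k)\|+\|x(k+1)-x(k)\|\le\frac C{\sqrt k},\qquad -\frac C{\sqrt k}\le F(x(k))-f^*\le\mathcal E(\gamma k)+\frac C{\sqrt k}. \tag{7}$$

The theorem covers two other methods. If $D=0$ and $K=(I-W)^{1/2}$, the first line of (6) becomes

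$$x(k)=\operatorname{prox}_{\gamma F^{\rm ns}}\big(Wx(k-1)-Ky(k-1)-\gamma\nabla F^{\rm sm}(x(k-1))\big).$$

When $W$ is the average of the identity and a symmetric mixing matrix, this is PG-EXTRA [7], and the theorem applies for $\gamma\ell\le\lambda_{\min}(W)$. When $W$ is the orthogonal projection onto $\mathcal C$ and $F^{\rm sm}=0$, it is consensus ADMM, and every $\gamma>0$ is allowed.

## V. Examples

Two examples show the role of each term in (4). Both have two nodes, $n=2$ and $a_{12}=1/2$.

*An unattained infimum.* Let $f_1(\eta)=\|\eta\|-\eta_1$ and $f_2(\eta)=|\eta_2-1|$. These costs are Lipschitz and nonnegative, and each has minimizers. Their sum satisfies

$$f(s,1)\le\frac1{2s}\quad(s>0),\qquad f(\eta)\ge\min\Big\{\frac12,\frac1{8\|\eta\|}\Big\}.$$

Thus $f^*=0$ and $X^*=\emptyset$. The choice $\eta=(t^{1/3},1)$ gives $\mathcal E(t)=O(t^{-1/3})$, so $f(x_j(t))=O(t^{-1/3})$ by Remark 3.3. Integrating inequality (9) below with $u=\mathbf 1\otimes\eta$ and $\tilde y=0$ gives $\|x(t)\|=O(t^{1/3})$. Hence $f(x_j(t))=\Theta(t^{-1/3})$, and (4) has the exact order.

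*The exponent $1/2$.* For small $\epsilon>0$, let $\Lambda_\pm$ be the lines spanned by $e_\pm=(\sqrt{1-\epsilon^2},\pm\epsilon)$. Take

$$f_1(\eta)=2\operatorname{dist}(\eta,\Lambda_+)+\eta_2,\qquad f_2(\eta)=2\operatorname{dist}(\eta,\Lambda_-)-\eta_2.$$

Let $\dot a=-\epsilon^2a-\epsilon b$ and $\dot b=\epsilon a$, with $a(0)=1$ and $b(0)=0$. Then $x_1=ae_+$, $x_2=ae_-$ and $z_1=-z_2=(0,b-1)$ solve (3). Indeed, $a^2+b^2\le1$, so the normal forces needed to stay on the lines have norm at most $2$.

Here $f^*=0$, $\mathcal E(t)\le1/t$, $F(x)=2\epsilon a$ and $\|x_1-x_2\|=2\epsilon|a|$. At multiples of $2\pi/(\epsilon\sqrt{1-\epsilon^2/4})$ we have $a(t)=\exp(-\epsilon^2t/2)$. One such time lies in $[\epsilon^{-2},2\epsilon^{-2}]$, and at that time

$$F(x(t))-f^*=\|x_1(t)-x_2(t)\|\ge\frac{2}{e\sqrt t}.$$

So the exponent $1/2$ cannot be raised in any bound that is uniform over these $3$-Lipschitz costs and bounded initial states. Nearly parallel lines are also the source of the lower bounds in [6].

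## VI. Conclusions and Discussion

For arbitrary real-valued convex costs on a connected undirected graph, the continuous time model of Wang and Elia reaches agreement and drives the total local cost to its infimum. The same holds with local constraints under Assumption 2.1, and in discrete time under Assumption 4.1.

Some questions remain open. For a finite unattained infimum, we have shown that $z$ approaches the set of multipliers, but not that it converges to a single point. Our bound on the gradient step is half of the one available when a minimizer exists [4], [7]. We also do not know whether Assumption 2.1 can be weakened to strong duality.

## Appendix: Proofs of the Theorems

### A. Notation and basic inequalities

We treat both models together. For (3), set $y=z$, $W=I$, $K=D=\mathbf L$ and $\gamma=1$. For (6), times are integers, and from now on a subscript on $x$, $y$ or $w$ denotes time. The symbol $\Delta$ denotes the right derivative for (3) and the backward difference for (6). Put

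$$w=(x,y),\qquad |w|^2=\|x\|_W^2+\|y\|^2,\qquad \Psi(x)=\gamma F(x)+\tfrac12\langle x,Dx\rangle,\qquad \phi(t)=\Psi(x(t)),$$

where $\|x\|_W^2=\langle x,Wx\rangle$. The seminorm $|w|$ bounds $y$ and the component of $x$ in $\mathcal C$. The remaining component of $x$ is bounded by a multiple of $\|Kx\|$.

Let $v(t)=|\dot w(t)|$ for (3) and $v(t)=|w_{t+1}-w_t|$ for (6). Define

$$H(t)=\sup_{s\le t}\|y(s)\|,\qquad M(t)=\sup_{s\le t}\max\{-\phi(s),0\},\qquad \nu(s,t)=\sup_{s\le\theta\le t}\|Kx(\theta)\|.$$

After translating $\mathbb R^n$ and adding a constant, we may assume that $0$ lies in the relative interior of $\operatorname{dom}F$ and that $F(0)=0$.

For every $u$,

$$\Delta\tfrac12\|x-u\|_W^2\le\Psi(u)-\phi+\langle y,K(u-x)\rangle. \tag{8}$$

For (3), this is the subgradient inequality for $-\dot x-Ky\in\partial\Psi(x)$. For (6), convexity, the descent lemma and $W\succeq\gamma\ell I$ give

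$$\phi_k\le\Psi(u)+\langle\gamma g(k)+Dx_k,x_k-u\rangle+\tfrac12\|\Delta x_k\|_W^2.$$

Substituting $\gamma g(k)+Dx_k=-W\Delta x_k-Ky_k$ yields (8).

Since $\Delta y=Kx$, we have $\Delta\frac12\|y-\tilde y\|^2\le\langle y-\tilde y,Kx\rangle$ for every $\tilde y$. Adding this to (8) gives

$$\Delta\tfrac12|w-(u,\tilde y)|^2\le\Psi(u)-\phi+\langle y,Ku\rangle-\langle\tilde y,Kx\rangle. \tag{9}$$

The distance between two solutions of (3) is nonincreasing, by monotonicity. The difference $\delta_k$ of two solutions of (6) satisfies

$$|\delta_k|^2\le|\delta_{k-1}|^2-\tfrac12|\delta_k-\delta_{k-1}|^2. \tag{10}$$

To see this, let $\xi_k$ be the $x$-component of $\delta_k$, and let $b$ be the difference of the gradients of $F^{\rm sm}$ at time $k-1$. Subtract the two recursions and pair the result with $\delta_k$. The terms in $K$ cancel. Monotonicity of $D+\gamma\partial F^{\rm ns}$ and the cocoercivity inequality $\|b\|^2\le\ell\langle b,\xi_{k-1}\rangle$ give

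$$\tfrac12\big(|\delta_k|^2-|\delta_{k-1}|^2+|\Delta\delta_k|^2\big)\le-\gamma\langle b,\xi_k\rangle\le\tfrac{\gamma\ell}4\|\Delta\xi_k\|^2\le\tfrac14|\Delta\delta_k|^2,$$

which is (10).

In both models, therefore, $|w(t+\sigma)-w(t)|$ is nonincreasing in $t$ for each $\sigma$, and so is $v(t)$.

Finally, for (6) write $d_k=Kx_k=y_k-y_{k-1}$. Summing (8) with $u=x_j$ gives, for $1\le j\le k$,

$$\tfrac12\|x_k-x_j\|_W^2\le\sum_{i=j+1}^k\big(\phi_j-\phi_i+\langle y_i,d_j-d_i\rangle\big). \tag{11}$$

We also have

$$-\sum_{i=j+1}^k\langle y_i,d_i\rangle\le\tfrac12\|y_j\|^2-\tfrac12\|y_k\|^2. \tag{12}$$

### B. The two main estimates

**Lemma A.1:** There is a constant $C_0$ such that $H(t)\le C_0(1+M(t))$ for all $t$.

**Lemma A.2:** Write $H=H(t)$. For $0<s\le t$,

$$\phi(t)\le\phi(s)+11H\,\nu(s,t). \tag{13}$$

For $u\in\mathcal C$ and $0<\sigma<t$, with $\nu=\nu(t-\sigma,t)$,

$$\phi(t)\le\Psi(u)+\frac{|w(0)-(u,0)|^2}{2t}+\frac{6H^2}\sigma+2H\nu+\sigma\nu^2. \tag{14}$$

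We prove both lemmas for (6) and then pass to (3).

*Proof of Lemma A.1 for (6):* The idea is that a large value of $y$ must persist for a long time, during which it would drain more energy than the system can lose.

Let $S$ be the span of $\operatorname{dom}F$. Choose a closed ball $U$ of $S$, centered at $0$, on which $\Psi$ is bounded. Choose $r>0$ such that $KU$ contains the ball of radius $r$ in $KS$. Since $y_i-y_0\in KS$, for each $i$ there is $u\in U$ with

$$\langle y_i,Ku\rangle\le-r\|y_i\|+2r\|y_0\|.$$

Using this $u$ and $\tilde y=0$ in (9), we get

$$\Delta\tfrac12|w_i|^2\le C_1-\phi_i-r\|y_i\|. \tag{15}$$

Here $C_1$ is any positive upper bound for $\sup_{u\in U}\big(\Psi(u)+v(0)\|u\|_W\big)+2r\|y_0\|$.

Fix $k$, and put $H=H(k)$ and $Q=C_1+M(k)$. We claim that

$$H\le\max\{2|w_0|,\ 2v(0),\ 802\,Q/r\}. \tag{16}$$

Suppose not. Since $M$ is nondecreasing, we may decrease $k$ and assume that $\|y_k\|=H$, with $k\ge1$. Summing (15) gives

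$$\tfrac12|w_i|^2+r\sum_{j=1}^i\|y_j\|\le\tfrac18H^2+Qk\qquad(i\le k).$$

The case $i=k$ shows that $H^2\le\frac83Qk$. Consequently

$$|w_i|\le2\sqrt{Qk}\quad(i\le k),\qquad \sum_{j=1}^k\|y_j\|\le\frac{2Qk}r\le\frac{Hk}{401}. \tag{17}$$

Set $P_0=\frac H{200}\sqrt{k/Q}$, so that $P_0\le k/100$. Let $\sigma$ be an integer with $1\le\sigma\le P_0$. Put $N=k-\sigma$ and $Y_j=\sum_{i=1}^\sigma y_{j+i}$. Apply (11) and (12) between $j$ and $j+\sigma$, and add $\frac12\|y_{j+\sigma}-y_j\|^2$ to both sides. For $1\le j\le N$, this gives

$$\tfrac12|w_{j+\sigma}-w_j|^2\le\sum_{i=1}^\sigma(\phi_j-\phi_{j+i})+\langle Y_j,d_j\rangle+\langle y_j,y_j-y_{j+\sigma}\rangle.$$

We sum this over $j$ and bound the three terms in turn.

By (9) with $u=\tilde y=0$, we have $\sum_{j=1}^i\phi_j\le\frac12|w_0|^2$. So the first term contributes

$$\sum_{i=1}^\sigma\Big(\sum_{j=1}^i\phi_j-\sum_{j=N+1}^{N+i}\phi_j\Big)\le\sigma H^2+\sigma^2Q.$$

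For the second term, sum by parts and use $\|Y_j\|\le\sigma H$ and $\|Y_{j+1}-Y_j\|\le2H$. It contributes at most $2\sigma H^2+2H\sum_{j=1}^k\|y_j\|$. The third term contributes at most $2H\sum_{j=1}^k\|y_j\|$.

Each left side is at least $\frac12|w_k-w_{k-\sigma}|^2$, and $N\ge k/2$. Hence, by (17),

$$\frac k4|w_k-w_{k-\sigma}|^2\le\sigma^2Q+3\sigma H^2+\frac{4H^2k}{401}\le kH^2\Big(\frac1{200^2}+\frac3{100}+\frac4{401}\Big)<\frac{kH^2}{16}.$$

Thus $|w_k-w_{k-\sigma}|\le H/2$ for all integers $0\le\sigma\le P_0$.

Let $P=\lceil P_0\rceil\le k$. We have shown that $\|y_i\|\ge H/2$ for $k-P<i\le k$. Also $|w_k-w_{k-P}|\le H/2+v(0)\le H$. Summing (15) over these $i$ and using (17), we get

$$\tfrac12rHP\le QP+\tfrac12\big(|w_{k-P}|^2-|w_k|^2\big)\le QP+2H\sqrt{Qk}\le401\,QP.$$

So $H\le802\,Q/r$, a contradiction. This proves (16). ∎

*Proof of Lemma A.2 for (6):* Let $k=t$. Following [14], consider the suffix averages

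$$A_j=\frac1{l_j}\sum_{i=j}^k\phi_i,\qquad l_j=k-j+1.$$

For $1\le j<k$, put $c_j=(l_jl_{j+1})^{-1}\sum_{i=j+1}^ky_i$. By (11) and (12),

$$A_{j+1}-A_j=\frac1{l_jl_{j+1}}\sum_{i=j+1}^k(\phi_i-\phi_j)\le\langle c_j,y_j-y_{j-1}\rangle+\frac{H^2}{2l_jl_{j+1}}.$$

We have $\|c_j\|\le H/l_j$. For $j\le k-2$,

$$c_{j+1}-c_j=\frac1{l_jl_{j+1}}\Big(\frac2{l_{j+2}}\sum_{i=j+2}^ky_i-y_{j+1}\Big),$$

and this has norm at most $3H/(l_jl_{j+1})$. Moreover, $\sum_{j<b}(l_jl_{j+1})^{-1}\le1/l_b$. Summation by parts therefore gives

$$A_b\le A_s+6H^2/l_b\qquad(1\le s\le b\le k). \tag{18}$$

Next, (11) between $i-1$ and $i$ gives

$$\phi_i+\langle y_i,d_i\rangle\le\phi_{i-1}+\langle y_{i-1},d_{i-1}\rangle+\langle d_i,d_{i-1}\rangle.$$

Sum this over $j<i\le k$, and then average over $b\le j\le k$. For any $\nu\ge\nu(b,k)$, we obtain

$$\phi_k\le A_b+2H\nu+(l_b-1)\nu^2. \tag{19}$$

For $u\in\mathcal C$, (9) gives $A_1\le\Psi(u)+|w_0-(u,0)|^2/(2k)$. Together with (18) for $s=1$ and (19), both with $l_b=\sigma$, this proves (14).

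For (13), let $\nu=\nu(s,k)$. By (11), $A_s\le\phi_s+2H\nu$. If $(l_s-1)\nu\le H$, then (19) with $b=s$ gives (13). Otherwise $\nu$ and $H$ are positive, and we can choose $b\ge s$ with $l_b=\lceil H/\nu\rceil$. Then (18) and (19) give $\phi_k\le\phi_s+(2+6+2+1)H\nu$. ∎

*Proof of both lemmas for (3):* The implicit Euler scheme for (3) with step $\tau$ is (6) with $W=I$, $K=D=\tau\mathbf L$, $\gamma=\tau$ and $F^{\rm sm}=0$. Started at $w(0)$, it satisfies $|w_1-w_0|\le\tau v(0)$. By the exponential formula [18, Corollary 4.4], its iterates converge to the solution of (3), uniformly on bounded time intervals, as $\tau\to0$. We take $\tau=t/k$ and let $k\to\infty$.

For this scheme, $\Psi$ is multiplied by $\tau$, and $r$ and $C_1$ can be taken proportional to $\tau$. The factor $\tau$ then cancels in $Q/r$. By lower semicontinuity and uniform convergence,

$$\limsup_{k\to\infty}\ \max_{i\le k}\big(-\Psi(x_i)\big)\le M(t).$$

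So (16) gives Lemma A.1.

For (14), apply the discrete inequality with a window of $\lceil\sigma/\tau\rceil$ steps and divide by $\tau$. The right side converges to that of (14), and $\phi(t)\le\liminf\Psi(x_k)$.

For (13) with $s<t$, start the scheme at $w(s)$, take $\tau=(t-s)/k$, and apply the discrete inequality between steps $1$ and $k$. Inequality (8) with $u=x_0$ gives

$$\Psi(x_1)\le\Psi(x_0)+\langle y_1,\mathbf L(x_0-x_1)\rangle=\phi(s)+o(1),$$

so the same passage to the limit applies. ∎

### C. The limiting velocity

**Lemma A.3:** In both models, $Kx(t)\to0$ and $\Delta x(t)\to-\frac\gamma m\mathbf 1\otimes p$.

*Proof:* Let $v_\infty=\lim v(t)$. We first show that for every time $P>0$,

$$Pv_\infty\le|w(P)-w(0)|. \tag{20}$$

For (6), apply (10) to the sequence and its shift. This gives

$$\sum_{k\ge t+2}|w_k-2w_{k-1}+w_{k-2}|^2\le2v(t)^2. \tag{21}$$

The second differences tend to zero, so $|w_{k+P}-w_k|$ decreases to $Pv_\infty$. This proves (20).

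For (3), let $q=-\dot x-\mathbf Lz\in\partial\Psi(x)$. For almost every $s$,

$$\frac d{ds}\tfrac12|w(s+\sigma)-w(s)|^2=-\langle q(s+\sigma)-q(s),\,x(s+\sigma)-x(s)\rangle. \tag{22}$$

The inner product is at least $\|\mathbf L(x(s+\sigma)-x(s))\|^2/\lambda_{\max}(L)$. Integrate, divide by $\sigma^2$, and let $\sigma\to0$. Since $\ddot z=\mathbf L\dot x$, Fatou's lemma gives

$$\int_t^\infty\|\ddot z\|^2\le\tfrac12\lambda_{\max}(L)\,v(t)^2. \tag{23}$$

Now put $B(s,t)=\phi(s)-\phi(t)+\langle q(t),x(t)-x(s)\rangle$. By convexity,

$$0\le B(s,t)\le\langle q(t)-q(s),x(t)-x(s)\rangle.$$

By (22), the function $s\mapsto\int_s^{s+P}B(s,t)\,dt$ is integrable on $[0,\infty)$. It therefore tends to zero along some sequence $s\to\infty$.

The function $\phi$ is locally absolutely continuous, with $\dot\phi=\langle q,\dot x\rangle$ almost everywhere [18, Lemma 3.3]. Hence

$$B(s,t)=\int_s^t\langle\dot x(\theta)-\dot x(t),\dot x(\theta)\rangle\,d\theta+\int_s^t\langle z(\theta)-z(t),\ddot z(\theta)\rangle\,d\theta.$$

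By (23) and the Lipschitz continuity of $w$, the last integral tends to zero as $s\to\infty$, uniformly for $t\in[s,s+P]$. So does $\int_s^t\langle\dot z(\theta)-\dot z(t),\dot z(\theta)\rangle\,d\theta$. Therefore

$$B(s,t)=(t-s)v_\infty^2-\langle\dot w(t),w(t)-w(s)\rangle+o(1),$$

and

$$\int_s^{s+P}B(s,t)\,dt=\tfrac12P^2v_\infty^2-\tfrac12|w(s+P)-w(s)|^2+o(1).$$

Since $|w(s+P)-w(s)|\le|w(P)-w(0)|$, this proves (20) for (3).

We return to both models. Let $\zeta\in\partial f(\eta)$, $u=\mathbf 1\otimes\eta$ and $a=\frac\gamma m\mathbf 1\otimes\zeta$. By the sum rule and $\operatorname{range}K=\mathcal C^\perp$, there is $\tilde y$ with $a-K\tilde y\in\partial\Psi(u)$. For $\rho=|w-(u,\tilde y)|$, inequality (9) gives

$$\Delta\tfrac12\rho^2\le\langle a,u-x\rangle\le\|a\|\rho.$$

The number $\lambda=\limsup\rho(t)/t$ is finite. Summing or integrating the last inequality gives $\lambda^2\le\|a\|\lambda$. By (20), $v_\infty\le\lambda\le\gamma\|\zeta\|/\sqrt m$. Taking the infimum over $\zeta$, we get

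$$v_\infty\le\gamma\|p\|/\sqrt m.$$

On the other hand, the component of $\Delta x$ in $\mathcal C$ is $-\frac\gamma m\mathbf 1\otimes\zeta(t)$, where $\zeta(t)$ is the sum of the gradients and subgradients used by the nodes. This sum is the slope of an affine minorant of $f$, so $\zeta(t)\in\Xi$. Thus

$$|\Delta w|^2\ge\frac{\gamma^2}m\|\zeta(t)\|^2+\|Kx\|^2\ge\frac{\gamma^2}m\big(\|p\|^2+\|\zeta(t)-p\|^2\big)+\|Kx\|^2.$$

The second inequality holds because $p$ is the projection of $0$ onto the closure of $\Xi$. It follows that $Kx\to0$ and $\zeta(t)\to p$.

The component of $\Delta x$ orthogonal to $\mathcal C$ also tends to zero. For (6), this follows from $Kx\to0$. For (3), its squared norm can be added to the lower bounds above, since $W=I$. ∎

### D. Proof of Theorems 3.1 and 4.3

Lemma A.3 gives the agreement and velocity statements in (a). Below, $C$ denotes constants independent of $t$.

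*Step 1: the cost when $f^*=-\infty$.* By (9) with $u=\mathbf 1\otimes\eta$ and $\tilde y=0$, we have $\liminf\phi\le\gamma f(\eta)$ for every $\eta$. Hence $M(t)\to\infty$.

By Lemma A.3, there is $s_0\ge1$ such that $11C_0\|Kx(s)\|\le1/2$ for $s\ge s_0$. For large $t$, there is $s\in[s_0,t]$ with $\phi(s)=-M(t)$. Lemma A.1 and (13) give

$$\gamma F(x(t))\le\phi(t)\le-M(t)+\tfrac12\big(1+M(t)\big)\to-\infty.$$

*Step 2: boundedness and speed when $f^*$ is finite.* A multiplier $z^*$ gives

$$\phi/\gamma\ge F(x)\ge f^*-\|z^*\|\,\|\mathbf Lx\|. \tag{24}$$

So $M$ is bounded. By Lemma A.1, $\|y\|$ is bounded by a constant $H$. By (13), $\phi$ is also bounded above for $t\ge1$.

For (3), we have $\dot\phi=-\|\dot x\|^2-\langle z,\ddot z\rangle$ almost everywhere, and therefore

$$v^2=\frac d{dt}\big(\langle z,\dot z\rangle-\phi\big)-2\langle z,\ddot z\rangle.$$

For (6), use (11) between $k-1$ and $k$, together with the identity $\|d_k\|^2=\Delta\langle y_k,d_k\rangle-\langle y_{k-1},\Delta d_k\rangle$. For $k\ge2$, this gives

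$$v(k-1)^2\le\Delta\big(\langle y_k,d_k\rangle-2\phi_k\big)+3H\|\Delta d_k\|.$$

Integrate the first relation over $[t,2t]$, or sum the second over $t+2\le k\le2t+1$. The boundary terms are bounded. The Cauchy–Schwarz inequality with (23) or (21) gives

$$t\,v(2t)^2\le C\big(1+\sqrt t\,v(t)\big).$$

The numbers $b_j=2^{j/2}v(2^j)$ thus satisfy $b_{j+1}^2\le2C(1+b_j)$, so they are bounded. Since $v$ is nonincreasing, $v(t)=O(t^{-1/2})$. This proves the first bounds in (4) and (7). With (24), it also proves the lower bounds on $F(x)-f^*$.

*Step 3: the cost when $f^*$ is finite.* For $t\ge9$, apply (14) with $\sigma=\lceil\sqrt t\,\rceil$ and $u=\mathbf 1\otimes\eta$. By Step 2, the last three terms are $O(t^{-1/2})$. Also,

$$|w(0)-(u,0)|^2=m\|\eta-\bar x(0)\|^2+C,$$

with $C$ independent of $\eta$. Dividing by $\gamma$ and minimizing over $\eta$ gives

$$F(x(t))\le\phi(t)/\gamma\le f^*+\mathcal E(\gamma t)+C/\sqrt t.$$

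Enlarging $C$ covers $1\le t<9$. This completes (4), (7) and part (a). It also shows that $\phi\to\gamma f^*$.

*Step 4: limit points of $y$.* Let $f^*$ be finite. Summing or integrating (9) with $u=\mathbf 1\otimes\eta$ and $\tilde y=0$ gives

$$\limsup|w(t)|^2/t\le2\gamma\big(f(\eta)-f^*\big).$$

Since $\eta$ is arbitrary, $|w(t)|=o(\sqrt t)$. As $v(t)=O(t^{-1/2})$, the left side of (9) tends to zero for every fixed $u$ and $\tilde y=0$. So every limit point $y^\infty$ satisfies

$$\gamma f^*\le\Psi(u)+\langle y^\infty,Ku\rangle\qquad\text{for all }u.$$

Apply this at $(1-\epsilon)u_\epsilon+\epsilon u$, where $u_\epsilon\in\mathcal C$ and $F(u_\epsilon)\le f^*+\epsilon^2$. By convexity,

$$\gamma f^*\le\gamma F(u)+\langle y^\infty,Ku\rangle+\epsilon\big(\gamma+\tfrac12\langle u,Du\rangle\big).$$

Letting $\epsilon\to0$ completes part (c).

*Step 5: part (b).* Suppose that $X^*\neq\emptyset$. Then an equilibrium $w^*$ exists, and $|w-w^*|$ is nonincreasing. Together with $Kx\to0$, this shows that $w$ is bounded. Since $p=0$, Lemma A.3 gives $\Delta w\to0$. Subdifferentials have closed graphs, so any limit point $w^\infty$ is an equilibrium. Then $|w-w^\infty|$ is nonincreasing and tends to zero along a subsequence, so it tends to zero. Using $Kx\to0$ again, we conclude that $x(t)\to\mathbf 1\otimes\hat x$ with $\hat x\in X^*$.

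Suppose instead that $X^*=\emptyset$. If the state of some node were bounded along a sequence of times tending to infinity, then $x$ would have a limit point $\mathbf 1\otimes\eta$. Part (a) and lower semicontinuity would give $f(\eta)\le f^*$, which is impossible. ∎
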